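\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{cor}{Corollary}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1. }}

\title{A Constant-Factor Approximation for the Fully Loaded\\ Synchronized Traveling Salesman Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the synchronized traveling salesman problem, several agents must each tour all $n$ nodes of a graph without meeting in a node or on an edge. We study the fully loaded case, in which every node holds an agent and parking is allowed. Pap and Varny\'u showed that a solution exists exactly when the graph is 2-edge-connected, and that time $O(n^2)$ then suffices.

We determine the optimal time on every such graph up to an absolute constant factor. It is $\Theta(n\Delta_2)$, where $\Delta_2$ is the least maximum degree of a 2-edge-connected spanning subgraph. A solution within a constant factor of the optimum can be found in polynomial time, and it repeats one sequence of $O(\Delta_2)$ steps $n$ times. On 2-edge-connected graphs the guarantee extends to any fixed number of empty nodes. In particular, linear time suffices for $n$ agents on every bridgeless connected 3-regular graph, every 3-connected planar graph, and every connected vertex-transitive graph with $n\ge3$.
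\end{abstract}

\section{Introduction}

This paper asks how long it takes for every salesman to tour a network that is completely filled with salesmen. We answer the question for all graphs, up to a constant factor.

The question comes from the synchronized traveling salesman problem of Pap and Varny\'u \cite{PV}. They proved that $n/2$ agents can tour a 3-edge-connected 3-regular graph in $2n$ steps. For $n$ agents they characterized feasibility by 2-edge-connectivity and gave a schedule of at most $2n(2n-3)$ steps. The optimum can be as small as $n$, which happens exactly for Hamiltonian graphs.

Their model was meant as a traveling salesman counterpart of dynamic flows. The basic theorem on dynamic flows, due to Ford and Fulkerson \cite{FF}, says that the dynamic optimum is given by a static linear program and is attained by repeating a static solution over time. We show that both statements hold, up to a constant factor, for the fully loaded synchronized problem. The static program asks for a fractional 2-edge-connected spanning subgraph of least maximum degree.

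The closest earlier result is that of Czyzowicz et al.\ \cite{CDG}, who allow two agents to pass each other on an edge. The optimal time is then $\Theta(n\Delta_1)$, where $\Delta_1$ is the least maximum degree of a spanning tree. Feasibility questions under this rule are studied in \cite{GMS}. Without passing, agents in a full graph can move only along whole cycles. Yu and Rus \cite{YR} exchange two neighboring agents by three such moves in a theta subgraph. Many exchanges can be made in a constant number of steps on grids \cite{DFK} and on 3-connected planar 3-regular graphs \cite{MY}. McManamon and Yu \cite{MY} also obtain polylogarithmic overhead on random 3-regular graphs, and show that batches of node-disjoint theta subgraphs cannot give constant overhead there.

For a constant-factor approximation we can afford no dependence on $n$ in the overhead, and only linear dependence on the maximum degree $\Delta$. After the lower bound in Section 3, we develop the exchanges for graphs of increasing generality in Sections 4--6. The linear dependence comes from a halving argument: every graph has two subgraphs of maximum degree about $\Delta/2$ that between them retain all of its branching. In Section 7 we use the exchanges to turn a nowhere-zero flow into a cyclic permutation of all the agents. Section 8 gives the approximation algorithm. Our constant is very large, and we do not try to reduce it.

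\section{Problem Setting}

Let $G=(V,E)$ be a simple undirected graph with $n\ge 3$ nodes. Auxiliary graphs obtained by contraction may have loops and parallel edges. We write $\delta(S)$ for the set of edges with exactly one end in $S$.

\begin{defn}[\cite{PV}]
A {\bf feasible agency} of $k$ agents with {\bf time horizon} $T$ consists of $k$ closed walks of $T$ steps, each visiting every node. In a step, an agent either moves along an edge or parks. No two agents may occupy the same node at the same time, or use the same edge in the same step.
\end{defn}

Let $T^*(G,k)$ be the least time horizon of a feasible agency of $k$ agents.

\begin{problem}\label{full}
Given a 2-edge-connected graph $G$, find a feasible agency of $n$ agents with minimum time horizon.
\end{problem}

\begin{defn}
Let $\beta(G)$ be the least $b$ for which some $x\in[0,1]^E$ satisfies
$$x(\delta(S))\ge 2\quad(\emptyset\ne S\subsetneq V),\qquad x(\delta(v))\le b\quad(v\in V).$$
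Let $\Delta_2(G)$ be the least such $b$ with $x$ integral.
\end{defn}

\begin{thm}\label{main}
There is an absolute constant $C$ such that every 2-edge-connected graph $G$ satisfies
$$\tfrac12\,n\,\beta(G)\ \le\ T^*(G,n)\ \le\ C\,n\,\beta(G),$$
and hence $T^*(G,n)=\Theta(n\Delta_2(G))$. An agency meeting the upper bound can be found in polynomial time. It consists of $n$ repetitions of one sequence of at most $C\beta(G)$ steps.
\end{thm}

An {\bf even subgraph} is an edge set in which all degrees are even. A {\bf packing} is a union of node-disjoint cycles, possibly empty. A {\bf rotation} is a packing with an orientation of each cycle. We view a rotation $\sigma$ both as a unit circulation and as the permutation that advances every node of its cycles by one arc and fixes the other nodes. When every node holds an agent, the legal steps are exactly the rotations.

Recall that restricting an even subgraph or a circulation to a block of the graph gives again an even subgraph or a circulation. We use four known results, all of which have polynomial-time algorithms.

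\begin{itemize}
\item[(K)] (K\H{o}nig) In an orientation of a simple graph, a nonnegative integer circulation with at most $r$ units entering each node is a sum of $r$ rotations that follow the orientation. (Add loops, and split the resulting $r$-regular bipartite graph of tails and heads into perfect matchings.) Thus an even subgraph of maximum degree at most $2r$ splits into $r$ packings.
\item[(J)] (Jaeger \cite{J}) The edges of a multigraph that are not bridges can be covered by three even subgraphs.
\item[(L)] (Lau, Naor, Salavatipour, Singh \cite{LNSS}) Suppose we are given some pairs of nodes, an integer $b$, and $x\in[0,1]^E$ such that $x(\delta(v))\le b$ for all $v$ and $x(\delta(S))\ge2$ whenever $S$ separates a given pair. Then some subgraph of maximum degree at most $2b+3$ joins each given pair by two edge-disjoint paths.
\item[(B)] (Beck, Fiala \cite{BF}) Vectors of $\ell_1$-norm at most $s$ can be divided into two groups whose sums differ by at most $2s$ in every coordinate.
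\end{itemize}

By (L) we have
\begin{equation}\label{round}
2\le\beta(G)\le\Delta_2(G)\le 2\lceil\beta(G)\rceil+3 .
\end{equation}

\section{The lower bound}

We allow empty nodes in this section.

\begin{thm}\label{lower}
If $G$ is 2-edge-connected and $k=n-h\ge1$, then
$$T^*(G,k)\ge \frac{k\,\beta(G)}{2(h+1)}.$$
\end{thm}

\pf{Theorem \ref{lower}}
Consider a feasible agency with time horizon $T$. The edges used in one step form node-disjoint directed cycles and paths. There are at most $h$ paths, since each ends in a node that was empty.

Let $P$ be one of these paths, from $u$ to $v$. Let $R$ be the set of nodes reachable from $v$ in $G$ without traversing an edge of $P$ backwards. If $u\notin R$, then every edge of $\delta(R)$ is an arc of $P$ entering $R$. There can be only one such arc, contradicting 2-edge-connectivity. So a return path completes $P$ to a closed walk that uses no edge in both directions. Adding these return paths extends the edges used in step $t$ to a bridgeless subgraph $G_t$ of maximum degree at most $2h+2$.

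Let $m_e$ be the number of steps $t$ with $e\in G_t$, and put $x_e=\min\{1,m_e/k\}$. Fix a cut $\delta(S)$. Every agent crosses it at least twice, so $m(\delta(S))\ge2k$. If $m_e\le k$ on the whole cut, this gives $x(\delta(S))\ge 2$. Otherwise take $e$ in the cut with $m_e>k$. Since every $G_t$ is bridgeless, $m(\delta(S)-e)\ge m_e$, and so $x(\delta(S)-e)\ge1$. Again $x(\delta(S))\ge2$. Finally $x(\delta(v))\le(2h+2)T/k$ for every $v$. This proves Theorem \ref{lower}.

\medskip\noindent{\bf Example 1.}
Take a complete binary tree and join one new node to all its leaves. This graph has a spanning tree of maximum degree 3, so linear time suffices if agents may pass on edges \cite{CDG}. However, the $n/2$ leaves now have degree 2, which forces $\beta\ge n/2$. Thus $T^*(G,n)\ge n^2/4$.

\section{Graphs of maximum degree 3}

In Sections 4--7 every node holds an agent.

\begin{defn}
A matching $M$ is {\bf exchangeable} if, for every $X\subseteq M$, some sequence of at most 180 rotations exchanges the two agents on each edge of $X$ and returns all other agents to their places. A {\bf pair} is a subgraph given as the union $A\cup A'$ of two packings.
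\end{defn}

\begin{thm}\label{cubic}
In a pair of maximum degree at most 3, the edges incident with nodes of degree 3 can be covered by six exchangeable matchings.
\end{thm}

We need two claims. In a digraph, $\delta^+(u)$ denotes the set of arcs with tail $u$, including loops. Even subgraphs and bridges refer to the underlying undirected graph.

\begin{claim}\label{ten}
Let $N$ be a digraph whose components are strongly connected, and let $X$ be a set of arcs. There is a list of ten even subgraphs such that, for every node $u$, some member $Z$ of the list satisfies $Z\cap\delta^+(u)=X\cap\delta^+(u)$.
\end{claim}

\pf{Claim \ref{ten}}
We may treat the components separately. Choose a spanning arborescence $F$ directed towards a root, and let $t_u$ be its arc leaving the non-root node $u$. Let $Z_0$ be the symmetric difference of the fundamental cycles of the arcs in $X\setminus F$. Then $Z_0$ agrees with $X$ outside $F$, so on $\delta^+(u)$ it can be wrong only at $t_u$.

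For each non-root node $u$, choose an arc $c_u$ entering the subtree rooted at $u$. Its tail $p(u)$ differs from $u$. The arc $c_u$ is not in $F$, and its fundamental cycle contains $t_u$. The graph with edges $u\,p(u)$ has at most one cycle in each component, so it has a proper 3-coloring.

Fix a color, and delete from $N$ all arcs outside $F$ whose tail has that color. If $u$ has that color, then $c_u$ remains, so $t_u$ is not a bridge. Apply (J) to the remaining graph. One of the three even subgraphs contains $t_u$, and it contains no other arc of $\delta^+(u)$. The three colors give nine even subgraphs $Z_1,\dots,Z_9$. The list $Z_0,\ Z_0\triangle Z_1,\ \dots,\ Z_0\triangle Z_9$ proves the claim.

\medskip

The second claim is a simultaneous form of the three-rotation exchange of Yu and Rus \cite{YR}.

\begin{claim}\label{three}
Let $\sigma$ and $\gamma$ be rotations whose union has maximum degree at most 3, and which use no edge in opposite directions. Call $v$ a {\bf split node} if it lies on both and $\sigma(v)\ne\gamma(v)$. Then the circulation $\eta=\sigma-\gamma$ is a rotation. Performing $\eta,\sigma^{-1},\gamma$ in this order exchanges the agents on $v$ and $\gamma(v)$ for every split node $v$, and fixes all other agents.
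\end{claim}

\pf{Claim \ref{three}}
The circulation $\eta$ takes values in $\{0,\pm1\}$ on a graph of maximum degree at most 3, so it is a rotation. A split node $v$ has two leaving arcs, so $\sigma$ and $\gamma$ enter it from the same node $v^-$. Follow the agent on a node $u$ through the two steps $\gamma,\eta$.
\begin{itemize}
\item If $u$ is the tail of an arc of $\gamma$ that is not in $\sigma$, the agent moves along this arc and comes back. Here $u$ is a split node or lies off $\sigma$.
\item If $u$ is the tail of a common arc, the agent moves to $\sigma(u)$. It then moves one arc further along $\sigma$ if $\sigma(u)$ is a split node, and stays otherwise.
\item If $u$ is not on $\gamma$, the agent ends on $\sigma(u)$.
\end{itemize}
So the sequence $\gamma,\eta,\sigma^{-1}$ exchanges $v^-$ with $v$ for every split node $v$, and fixes everything else. The sequence $\eta,\sigma^{-1},\gamma$ is its conjugate by $\gamma$, and therefore exchanges $\gamma(v^-)=v$ with $\gamma(v)$. This proves the claim.

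\medskip

The following notation applies to any pair $A\cup A'$, including pairs with nodes of degree 4. Orient the two packings as rotations $\vec A$ and $\vec A'$. Contract each cycle of $A$, and orient the edges of $A'\setminus A$ by $\vec A'$. The resulting digraph $N$ has equal indegree and outdegree at every node, so Claim \ref{ten} applies to it. Every even subgraph of $N$ can be {\bf lifted} to an even subgraph of $A\cup A'$ by adding edges of $A$.

A node of degree 3 lies on $A$ and meets exactly one edge of $A'\setminus A$. If this edge is directed away from the node, we call the node an {\bf exit} and the edge its {\bf exit arc}. The exit arcs form a matching, because they belong to the rotation $\vec A'$ and no arc of $A'\setminus A$ enters an exit. Reversing $\vec A'$ turns the other nodes of degree 3 into exits.

\pf{Theorem \ref{cubic}}
We first show that the matching of exit arcs is exchangeable. Let $X$ be a set of exit arcs. Apply Claim \ref{ten} to $N$ and $X$, and assign every cycle of $A$ to one member $Z$ of the list that agrees with $X$ on its leaving arcs. Let $\sigma_Z$ be the restriction of $\vec A$ to the cycles assigned to $Z$.

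Fix $Z$. Lift it, and orient the lift as a rotation $\vec Z$. Consider the circulation
$$\varphi=\vec Z+2\vec A'+3\vec A .$$
It is nonnegative when $A$ is oriented by $\vec A$ and $A'\setminus A$ by $\vec A'$. On an arc of $A'\setminus A$ it is odd exactly when the arc is in $Z$. At most six units enter each node, so by (K) it is a sum of rotations $\gamma_1,\dots,\gamma_6$ that follow this orientation.

Apply Claim \ref{three} to $\sigma_Z$ and each $\gamma_i$ in turn. The split nodes are the exits on $\sigma_Z$ whose exit arc is in $\gamma_i$. In these 18 steps, each exit arc $e$ with tail on $\sigma_Z$ is exchanged $\varphi(e)$ times, and there is no other effect. The exchanges commute, so the net result is to exchange the arcs of $X$ with tail on $\sigma_Z$. The ten members of the list together exchange exactly $X$, in 180 steps.

Since the degrees are at most 3, the graph $A\triangle A'$ is also a packing, and the pair is the union of any two of $A$, $A'$ and $A\triangle A'$. Every edge at a node of degree 3 is missed by one of these three. Let that one play the role of $A$. Then the edge is an exit arc for one of two opposite orientations of the second packing. This gives six matchings, and proves Theorem \ref{cubic}.

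\section{Graphs of bounded degree}

\begin{defn}
Let $e$ be an edge at a node $v$. We call $(v,e)$ a {\bf fork}, and $e$ a {\bf fork edge}, if the block containing $e$ has at least three edges at $v$.
\end{defn}

Equivalently, $(v,e)$ is a fork if two cycles through $e$ have different second edges at $v$.

\begin{thm}\label{bounded}
The fork edges of a graph $K$ of maximum degree at most $D$ can be covered by a number of exchangeable matchings that depends only on $D$.
\end{thm}

This follows from Theorem \ref{cubic} and the next two claims.

\begin{claim}\label{pairs}
There is a list of at most $D^3$ packings in $K$ such that, for every fork $(v,e)$, the union of two of them contains $e$ and has degree 3 at $v$.
\end{claim}

\pf{Claim \ref{pairs}}
Number the edges at each node. For $1\le i<j\le D$, form $K_{ij}$ as follows. At every node $v$ of degree at least $j$, move the ends of its $i$th and $j$th edges to a new node, and join this node to $v$ by a new edge. Even subgraphs of $K_{ij}$ correspond to even subgraphs of $K$. The new edge is present when exactly one of the two moved edges is. Apply (J) to every $K_{ij}$, and split the corresponding even subgraphs of $K$ into packings by (K). This gives at most $3\binom D2\cdot D/2\le D^3$ packings.

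Let $(v,e)$ be a fork. Some packing $A$ in the list contains $e$; let $e'$ be its second edge at $v$. There is a cycle containing $e$ but not $e'$. Hence the new edge made for $e$ and $e'$ at $v$ is not a bridge, and one of our even subgraphs contains exactly one of $e,e'$. So does one of its packings, say $A'$. Then $A\cup A'$ has degree 3 at $v$, which proves the claim.

\begin{claim}\label{uncross}
Every pair $A\cup A'$ contains 40 pairs of maximum degree at most 3 such that each node of degree 3 in $A\cup A'$ keeps all three of its edges in one of them.
\end{claim}

\pf{Claim \ref{uncross}}
Apply Claim \ref{ten} to $N$ and the set $X$ of all exit arcs. For a member $Z$ of the list, let $A_Z$ consist of the cycles of $A$ on whose leaving arcs $Z$ agrees with $X$. Lift $Z$, and split the lift into two packings $S_1,S_2$ by (K).

A node of degree 4 in $A\cup A'$ is the tail of an arc of $A'\setminus A$ that is not in $X$. If the node lies on $A_Z$, this arc is therefore not in $Z$. A node off $A_Z$ has degree at most 2 in $A_Z\cup S_i$. Thus both pairs $A_Z\cup S_i$ have maximum degree at most 3. Every exit on $A_Z$ keeps all its edges in one of them, and every exit lies on some $A_Z$. So 20 pairs take care of the exits, and reversing $\vec A'$ gives 20 more for the other nodes of degree 3. This proves Claim \ref{uncross}, and with it Theorem \ref{bounded}.

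\section{Graphs of arbitrary degree}

The preceding argument gives a bound polynomial in the degree. To match Theorem \ref{lower} we need a linear one.

\begin{thm}\label{linear}
The fork edges of a graph of maximum degree $\Delta$ can be covered by $O(\Delta)$ exchangeable matchings, with an absolute implied constant.
\end{thm}

\begin{claim}\label{halve}
Let $H$ have maximum degree at most $\Delta$, where $\Delta\ge1$ is real. There are subgraphs $H_1,H_2$ of maximum degree at most $\Delta/2+60\Delta^{2/3}$ such that every fork of $H$ is a fork of $H_1$ or of $H_2$.
\end{claim}

The two subgraphs will share a bridgeless subgraph of small degree. The other edges are divided between them in pieces, which we construct first.

Put $\lambda=\lceil\Delta^{1/3}\rceil$ and $\mu=4\lambda^2$. We remove the edges of $H$ one piece at a time, and maintain weights $x_e$ on all edges, removed or not. Initially $x_e=1/\lambda$. A node is {\bf light} if it meets at most $\mu$ remaining edges. Whenever a remaining edge has two light ends, its weight is raised to 1 permanently. At most $\mu$ edges are ever raised at one node, so
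\begin{equation}\label{load}
x(\delta(v))\le\Delta/\lambda+\mu\qquad\text{for every node }v.
\end{equation}

Call a cut of $H$ {\bf thin} if its weight is less than 2. The {\bf clusters} are the classes of nodes that no thin cut separates. Since weights only increase, clusters can only merge.

Let $Q$ be the multigraph of remaining edges with the current clusters contracted. If $Q$ has a loop, we remove it as a piece, and call its cluster the {\bf root} of the piece. Otherwise we remove the edges of an end-block of a component of $Q$. Its root is the cut node of $Q$ that it contains, or any of its clusters if there is none. We then update weights and clusters, and continue until no edge remains.

\begin{claim}\label{piece}
When an end-block $Q_0$ is removed, its root has degree less than $2\lambda$ in $Q_0$, and each of its other clusters has degree at most $\mu$.
\end{claim}

\pf{Claim \ref{piece}}
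Call a cluster of $Q_0$ big if it is the root or has degree greater than $\mu$, and small otherwise. There are no loops, and a non-root cluster has all its remaining edges in $Q_0$. So the nodes of small clusters are light, and edges between small clusters have weight 1. Any two clusters are separated by a thin cut, and a thin cut splits no cluster. Hence the small clusters induce a forest in $Q_0$.

A tree $Y$ of this forest sends fewer than $2\lambda$ edges to any one big cluster $z$. Indeed, suppose that it sends $w\ge2\lambda$. Choose a cluster $y$ of $Y$ such that each component of $Y-y$ sends at most $w/2$ of these edges. Consider a thin cut separating $y$ from $z$. It contains at most one edge of $Y$. If it contains none, its weight is at least $w/\lambda$. If it contains one, its weight is at least $1+w/(2\lambda)$. Both values are at least 2, a contradiction.

If the root is the only big cluster, then the forest is a single tree, because $Q_0$ is a block, and we are done. Suppose that there is another big cluster. Since $Q_0$ has no cut node, every tree is then adjacent to at least two big clusters.

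Define a multigraph $M$ on the big clusters. It contains the edges of $Q_0$ between big clusters. In addition, for each tree $Y$, choose one edge from $Y$ to each adjacent big cluster. Order the chosen edges along a closed walk that traverses every edge of $Y$ twice, and join cyclically consecutive big clusters by an edge of $M$. The edges of $M$ are thus represented by walks in $Q_0$, which together use each edge at most twice.

Each tree adjacent to a big cluster contributes 2 to its degree in $M$, and less than $2\lambda$ to its degree in $Q_0$. Hence every non-root node of $M$ has degree greater than $\mu/\lambda=4\lambda$. Take a non-root leaf $z$ of a Gomory--Hu tree \cite{GH} of $M$, and let $z'$ be its neighbor in that tree. The cut around $z$ is a minimum cut between $z$ and $z'$ in $M$. So a thin cut separating these clusters is crossed by more than $4\lambda$ of our walks. It then contains more than $2\lambda$ edges, each of weight at least $1/\lambda$. This contradiction proves Claim \ref{piece}.

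\pf{Claim \ref{halve}}
Apply (L) to the final weights and to all pairs of nodes in a common final cluster, and delete the bridges of the resulting subgraph. We obtain a bridgeless spanning subgraph $B$, possibly with isolated nodes, such that every cluster lies in one component of $B$. By (\ref{load}), its maximum degree is at most $2\Delta/\lambda+2\mu+5$.

\smallskip\noindent\emph{Degrees.}
To a piece $P$ assign the vector whose coordinate $v$ is the degree of $v$ in $P$ if $v$ lies in the root of $P$, and 0 otherwise. By Claim \ref{piece} its $\ell_1$-norm is at most $2\lambda$; for a loop the norm is 2. Divide the pieces into two groups by (B). Let $E_1,E_2$ be their edge sets, and put $H_i=B\cup E_i$.

A node receives at most $\Delta/2+2\lambda$ edges of $E_i$ from pieces in whose root it lies. It has edges in at most one other piece, because the nodes of a non-root cluster lose all their remaining edges. That piece contributes at most $\mu$ edges. So the degrees in $H_i$ are at most
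$$\Delta/2+2\lambda+3\mu+2\Delta/\lambda+5\ \le\ \Delta/2+60\Delta^{2/3},$$
where we used $\Delta^{1/3}\le\lambda\le2\Delta^{1/3}$.

\smallskip\noindent\emph{Even subgraphs.}
Let $Z$ be an even subgraph of $H$. Its remaining edges form an even subgraph of $Q$ throughout the process, since this property survives both merging clusters and removing a loop or a block. Hence its part in each piece is even in $Q$ when that piece is removed. It follows that every component of $B$ contains an even number of nodes of odd degree in $Z\cap E_1$. Choose $J\subseteq B$ with the same nodes of odd degree. Then $(Z\cap E_1)\triangle J$ and $(Z\cap E_2)\triangle J$ are even. Thus $Z$ is the symmetric difference of an even subgraph of $H_1$ and an even subgraph of $H_2$.

\smallskip\noindent\emph{Forks.}
Suppose that $(v,e)$ is a fork of $H$ but of neither $H_i$. For a subgraph $K$, group its edges at $v$ into $K$-classes according to their blocks in $K$. Every $B$-class has at least two edges.

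If $e\in B$, let $S$ be its $B$-class. Its $H_1$-class and its $H_2$-class contain $S$ and have at most two edges, so both equal $S$. If $e\notin B$, say $e\in H_1$, let $S$ be its $H_1$-class. Then $|S|\le2$, so $S$ cannot contain a $B$-class in addition to $e$. Therefore $S$ is disjoint from $B$, and hence from $H_2$.

In both cases $e\in S$, $|S|\le2$, and every even subgraph of $H_1$ or $H_2$ has an even number of edges in $S$. By the previous part, so does every cycle of $H$. But two cycles through $e$ have different second edges at $v$, which forces $|S|\ge3$. This contradiction proves Claim \ref{halve}.

\pf{Theorem \ref{linear}}
Put $d_0=\Delta$ and $d_{i+1}=\frac12d_i\,(1+120d_i^{-1/3})$. Let $j$ be the first index with $d_j\le240^3$. Repeated use of Claim \ref{halve} gives $2^j$ subgraphs of maximum degree at most $240^3$, and every fork is a fork of one of them. For $i<j$ we have $d_{i+1}\le\frac34d_i$, so $\sum_{i<j}d_i^{-1/3}$ is bounded by an absolute constant. Consequently
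$$2^j=\frac{\Delta}{d_j}\prod_{i<j}\bigl(1+120d_i^{-1/3}\bigr)=O(\Delta).$$
Applying Theorem \ref{bounded} to each subgraph proves Theorem \ref{linear}.

\section{2-edge-connected graphs}

Exchanges on fork edges cannot carry an agent along a long path of nodes of degree 2. We move the agents along such paths by a nowhere-zero circulation, and use exchanges to join the orbits of the resulting permutation.

\begin{thm}\label{cyclic}
In a 2-edge-connected graph $H$ of maximum degree $\Delta$, some sequence of $O(\Delta)$ rotations permutes all the nodes in a single cycle.
\end{thm}

\pf{Theorem \ref{cyclic}}
Fix a node $r$. The {\bf top} of a block is its node nearest to $r$. Blocks containing $r$ have level 0, and a block whose top is a non-top node of a block of level $\ell$ has level $\ell+1$. Two blocks whose levels have the same parity can meet only in a common top. A node is {\bf branching} in a block if it has degree at least 3 there.

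In each block we choose a nowhere-zero integer circulation of absolute value at most 29, which sends exactly one unit through the top if the top is not branching. To obtain it, orient the three even subgraphs of (J) as unit circulations and add them with coefficients $1,2,4$. The sum $\varphi_0$ is nowhere zero, and $|\varphi_0|\le7$. If the top is branching, take $\varphi_0$. Otherwise let $\zeta$ be a unit circulation around a cycle through an edge $e$ at the top, with $\zeta(e)=1$, and take
$$2\varphi_0+(1-2\varphi_0(e))\,\zeta .$$
This equals 1 on $e$, is odd on the cycle, and is nonzero elsewhere.

Orient $H$ so that these circulations are positive. An integer circulation $\varphi$ with $0\le\varphi\le q$ is a sum of $q$ circulations with values in $\{0,1\}$. Indeed, we can subtract an integer circulation lying between $\lfloor\varphi/q\rfloor$ and $\lceil\varphi/q\rceil$ and use induction. Decompose in this way, separately for the blocks of even level and the blocks of odd level. By (K), each of the 58 resulting circulations is a sum of at most $\Delta/2$ rotations. Performing these rotations in some fixed order is called a {\bf round}. A round uses each edge at most once, and uses only blocks of one parity.

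Perform the 58 rounds one after another. Name each agent by its initial node, and let $\pi$ be the resulting permutation. Call two agents {\bf neighbors} if they stand on the ends of a fork edge at the beginning of some round.

\begin{claim}\label{connected}
Suppose that the agents are colored black and white so that neighbors have the same color and every orbit of $\pi$ has one color. Then all agents have the same color.
\end{claim}

\pf{Claim \ref{connected}}
The color of a node at a given time is that of its agent. A {\bf passage} at $v$ is a step in which $v$ lies on a rotated cycle. It belongs to the block containing that cycle. It is {\bf neutral} if it does not change the color of $v$. We show that all passages are neutral.

(a) Every node ends with its initial color. So the numbers of black agents carried by the arcs form a circulation, and the same holds within each block. If $v$ has degree 2 in a block, its two arcs there carry equally many black agents, and also equally many white ones. If the circulation through $v$ in this block is 1, its only passage there is therefore neutral. This covers all passages in blocks that are cycles, and all passages at a non-branching top.

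(b) Suppose that some passage at a branching node of its block is not neutral, and take an earliest one. Say that an agent moves from $u$ to the branching node $v$ in the block $R$. The edge $uv$ is a fork edge, so $u$ and $v$ had the same color at the beginning of the round. Hence some $w\in\{u,v\}$ had an earlier non-neutral passage in this round, in a block $R'$ of the same parity as $R$. By our choice of passage, $w$ is not branching in $R'$. By (a), it is not the top of $R'$. Thus $R'=R$, and $w=u$ has degree 2 in $R$. The earlier passage then used the edge $uv$ as well, which is impossible within one round.

(c) It remains to consider a node $v$ of degree 2 in a block $R$ that is not a cycle. It lies inside a path of $R$ whose inner nodes have degree 2 in $R$ and whose ends are two distinct branching nodes. One end $z$ is not the top of $R$, so it is the top of every other block containing it. By (a) and (b), all passages at $z$ are neutral. Thus $z$ keeps one color, say black, and the arc of the path at $z$ carries no white agent. By (a), no arc of the path carries a white agent. So the passages at $v$ in $R$ are neutral.

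Every node therefore keeps its color throughout. Every edge carries at least one agent, so its ends have the same color. Since $H$ is connected, this proves Claim \ref{connected}.

\medskip

By the claim, the neighbor relation defines a connected graph on the orbits of $\pi$. Choose a spanning tree of this graph. For each tree edge, choose a round and a fork edge that witness it, and insert an exchange on that fork edge just before that round. By Theorem \ref{linear}, the exchanges inserted before one round can be performed, each once and in some order, in $O(\Delta)$ steps. The whole sequence thus has $O(\Delta)$ steps.

Let $\pi_j$ be the permutation produced by the original rounds before round $j$. An exchange $s$ inserted before round $j$ corresponds to the transposition $\pi_j^{-1}s\pi_j$ of the two neighbors. The new sequence therefore produces $\pi\tau_1\cdots\tau_m$, where the $\tau_i$ are the transpositions of the tree edges in some order. Multiplying a permutation by a transposition of points in different orbits merges those two orbits. As our transpositions form a spanning tree on the orbits of $\pi$, each multiplication is a merge, and one orbit remains. This proves Theorem \ref{cyclic}.

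\section{Optimization problems}

\pf{Theorem \ref{main}}
The lower bound is Theorem \ref{lower} with $h=0$. For the upper bound, solve the linear program defining $\beta(G)$, using minimum cuts for separation. Apply (L) to obtain a 2-edge-connected spanning subgraph of maximum degree at most $2\lceil\beta(G)\rceil+3$. Theorem \ref{cyclic} gives $O(\beta(G))$ steps that permute all nodes in one cycle. After $n$ repetitions, every agent has visited every node and is back at its start. The statement about $\Delta_2$ follows from (\ref{round}).

The construction takes polynomial time. Claim \ref{halve} is applied $O(n)$ times, and each application removes at most $|E|$ pieces, with clusters found by minimum cut computations. All the other steps consist of polynomially many elementary graph operations, flow computations, and uses of (K), (J), (L) and (B). This proves Theorem \ref{main}.

\begin{cor}\label{approx}
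Problem \ref{full} has a polynomial-time approximation algorithm with an absolute constant ratio. More generally, on 2-edge-connected graphs with $k=n-h\ge n/2$ agents, the minimum time horizon can be approximated within a factor $O(h+1)$.
\end{cor}

For the second statement, delete $h$ agents from the agency of Theorem \ref{main} and compare with Theorem \ref{lower}.

The ratio cannot be made arbitrarily close to 1 unless $\mathrm{P}=\mathrm{NP}$. On a Hamiltonian graph $T^*(G,n)=n$, so an approximation scheme would find a tour of length at most $(1+\varepsilon)n$. The traveling salesman problem with distances 1 and 2 has no such scheme, even on instances of optimum $n$ \cite{PY,KMR}.

\begin{cor}\label{classes}
A class of 2-edge-connected graphs admits feasible agencies with $k=n$ and $T=O(n)$ if and only if $\Delta_2$ is bounded on the class. This holds for
\begin{itemize}
\item[a)] 2-edge-connected graphs of bounded degree;
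\item[b)] $d$-regular $d$-edge-connected graphs with $d\ge2$, with a constant independent of $d$, and hence for connected vertex-transitive graphs with $n\ge3$;
\item[c)] 3-connected planar graphs.
\end{itemize}
\end{cor}

In b), the vector $x\equiv2/d$ shows that $\beta=2$, and a connected vertex-transitive graph of degree $d$ is $d$-edge-connected \cite{M}. In c), there is a 2-connected spanning subgraph of maximum degree at most 6 \cite{G}.

Our schedules use parking. For $n$ agents without parking, Conjecture 1 of \cite{PV} asks only for a polynomial-time construction of some feasible agency, when one exists. We note that this follows from the arguments given there. They construct at most $n(2n-3)$ steps without parking in which every agent visits every node. Running these steps backwards, as is done there in the case with parking, returns all agents and introduces no parking. We do not obtain an approximation guarantee for that variant.

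The ratio in Corollary \ref{approx} grows with the number of empty nodes, and the following question remains open.

\begin{problem}
Can $T^*(G,k)$ be approximated within an absolute constant factor for all graphs $G$ and all $k$?
\end{problem}

\end{document}
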